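\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\UH}{U_{\mathrm{Hopf}}}
\newcommand{\br}{{\boldsymbol\rho}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\ve}{\varepsilon}

\title{Sharp short-time accuracy of the Hopf formula in density space along classical characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Hopf formula of Chow, Li, Osher and Yin evaluates a Hamilton-Jacobi equation in density space by maximizing over its characteristics. We find its accuracy when the characteristics are classical solutions. We work on a torus of dimension $d\ge2$, with a smooth Tonelli Hamiltonian, a smooth monotone pair interaction, convex Lipschitz initial costs and absolutely continuous measures. The formula is exact for free motion in a flat metric. In every other case it fails, for some data, at every small time $t$. Its worst-case error, over costs with a fixed and sufficiently large Lipschitz constant, is then of exact order $t$, $t^3$, $t^4$ or $t^5$. The order is set by the first of the following to be present: a non-quadratic dependence on momentum, curvature, a magnetic field, and a potential or interaction.
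\end{abstract}

\section{Introduction}
Potential mean field games \cite{LL} and optimal transport \cite{V} are control problems whose state is a probability measure $\rho\in\cP(X)$. Their value function solves the Hamilton-Jacobi equation in density space (HJD)
\[
\partial_tU+\int_XH(x,\nabla_x\delta_\rho U)\,d\rho+F(\rho)=0,\qquad U(0,\rho)=G(\rho).
\]
Extending the finite-dimensional methods of \cite{CDOY,DO}, Chow, Li, Osher and Yin \cite{CLOY} proposed to compute $U(t,\rho)$ as
\begin{equation}\label{hopf}
\UH(t,\rho):=\sup\Big\{\int_X\Phi_t\,d\rho-\int_0^t\Big(F(\rho_s)-\int_X\delta_\rho F(\rho_s)\,d\rho_s\Big)ds-G^*(\Phi_0)\Big\},
\end{equation}
where the supremum runs over the solutions on $[0,t]$ of the characteristic system
\begin{equation}\label{char}
\begin{cases}
\partial_s\rho_s+\nabla\cdot\big(\rho_sD_pH(x,\nabla\Phi_s)\big)=0,\qquad \rho_t=\rho,\\
\partial_s\Phi_s+H(x,\nabla\Phi_s)+\delta_\rho F(\rho_s)=0.
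\end{cases}
\end{equation}
Both equations are solved from time $t$, so the only unknown is the terminal adjoint state $\Phi_t$. Proposition 2.1 of \cite{CLOY} asserts that $U=\UH$ whenever the control problem has no duality gap. Its derivation is formal, the class of solutions of \eqref{char} is not specified, and the exact range of validity is left open.

We answer this question for short times and classical solutions, meaning $\Phi\in C^1$. This is the class in which \eqref{char} is a time-reversible Hamiltonian system. Let $X=\mathbb T^d$ with $d\ge2$, let $H$ be a smooth Tonelli Hamiltonian, and let $F(\rho)=-\frac12\iint K\,d\rho\,d\rho$ with $K$ smooth and positive semidefinite. If $H$ is a quadratic polynomial in $p$ at every $x$, its Lagrangian has the form
\begin{equation}\label{em}
L(x,v)=\tfrac12g_x(v,v)+\alpha_x(v)+V(x),
\end{equation}
with a Riemannian metric $g$ and a one-form $\alpha$. We assign an \emph{order} $n$ to $(H,K)$ as follows.
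\begin{center}
\begin{tabular}{cl}
\toprule
$n$ & condition\\
\midrule
$1$ & $H(x,\cdot)$ is not a quadratic polynomial for some $x$\\
$3$ & \eqref{em} holds and $g$ is not flat\\
$4$ & \eqref{em} holds, $g$ is flat and $d\alpha\not\equiv0$\\
$5$ & \eqref{em} holds, $g$ is flat, $d\alpha=0$, and $V$ or $K$ is not constant\\
$\infty$ & \eqref{em} holds, $g$ is flat, $d\alpha=0$, and $V$, $K$ are constant\\
\bottomrule
\end{tabular}
\end{center}
Consider the largest value of $U-\UH$ over absolutely continuous $\rho$ and convex $G$ with a fixed, sufficiently large Lipschitz constant. Theorem \ref{main} shows that it lies between two positive multiples of $t^n$ for small $t$ if $n<\infty$, and that it vanishes for all $t$ if $n=\infty$. So, within this class, the classical formula is exact only for flat quadratic transport, and a genuine interaction limits it to fifth order at best. The lower bounds already occur for a linear cost $G$ with a smooth integrand and a smooth positive density, both depending on $t$.

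The closest earlier work is that of Loeper \cite{Lo}. Under the usual hypotheses on a smooth transport cost $c$, he showed that $C^1$ functions are dense among $c$-convex functions exactly when the weak Ma-Trudinger-Wang (MTW) condition \cite{MTW} holds. He also showed that, for a squared Riemannian distance, this condition forces nonnegative sectional curvature; see also \cite{FRV} and \cite[Chapter 12]{V}. The obstruction behind our lower bound is his disconnected contact set, and for $K=0$ and $n=3$ the mere existence of a gap is essentially his result. The MTW curvature has also been studied for mechanical actions \cite{LM} and for translation-invariant costs \cite{KZ}, and the link between reversibility and $C^1$ regularity appears in \cite{BCJS}. Other Hopf-Lax formulas in Wasserstein space \cite{CST,Gh} do not restrict the optimization to classical characteristics. Our contributions are the classification of all smooth Tonelli Hamiltonians on the torus, the matching upper and lower rates, and the treatment of interactions. With an interaction the transport cost is no longer given: it depends on the data and on the competing characteristic.

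The restriction to classical solutions matters. For $F=0$, allowing backward viscosity solutions turns \eqref{hopf} into Kantorovich duality, which is exact. Our results also do not contradict the discrete formula \cite[Theorem 3.1]{CLOY}. They show that, outside one case, an exact continuous formula has to admit nonsmooth adjoint states or an inequality in \eqref{char}.

Section 2 sets up the game and the formula. Section 3 states the theorem and proves the lower bound. Section 4 constructs terminal adjoint states that achieve the matching upper bound. Section 5 gives examples.

\section{Hopf formula and its characteristics}
Let $X=\R^d/\mathbb Z^d$, and equip $\cP(X)$ with the Wasserstein distance $W_1$. We assume:
\begin{enumerate}
\item[(A1)] $H\in C^\infty(X\times\R^d)$ is superlinear in $p$, and $D_p^2H>0$. Its Legendre transform is $L$.
\item[(A2)] $K\in C^\infty(X\times X)$ is symmetric, $\|\nu\|_K^2:=\iint K\,d\nu\,d\nu\ge0$ for all signed measures $\nu$, and $F(\rho)=-\frac12\|\rho\|_K^2$.
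\item[(A3)] $G\colon\cP(X)\to\R$ is convex for linear interpolation and $R$-Lipschitz for $W_1$.
\end{enumerate}
A linear term in $F$ can be absorbed in $H$. We write $K\nu(x)=\int K(x,y)\,d\nu(y)$, so $\delta_\rho F=-K\rho$, and $G^*(\phi)=\sup_{\mu\in\cP(X)}\{\int\phi\,d\mu-G(\mu)\}$. The Cauchy-Schwarz inequality, applied to $\nu$ and to difference quotients of Dirac masses, gives
\begin{equation}\label{CS}
\|K\nu\|_{C^2}\le C\|\nu\|_K.
\end{equation}

\subsection{Potential mean field games}
We describe the population by a probability measure $\pi$ on curves $\gamma\colon[0,t]\to X$, with time marginals $\pi_s$. The value function is
\begin{equation}\label{value}
U(t,\rho)=\inf_{\pi_t=\rho}\cC(\pi),\qquad
\cC(\pi):=\int\!\!\int_0^tL(\gamma,\dot\gamma)\,ds\,d\pi+\frac12\int_0^t\|\pi_s\|_K^2\,ds+G(\pi_0).
\end{equation}
By the superposition principle \cite[Chapter 8]{AGS}, this is the control problem of \cite{CLOY}.

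A \emph{flow} is a Lipschitz curve $m=(m_s)$ in $\cP(X)$. Flows carry the topology of uniform convergence. Put
\[
\cA^m_{s,t}(\gamma)=\int_s^t\big[L(\gamma,\dot\gamma)+Km_r(\gamma)\big]dr,\qquad
c^m_{s,t}(x,y)=\min_{\gamma(s)=x,\ \gamma(t)=y}\cA^m_{s,t}(\gamma),
\]
and omit the subscripts when $s=0$. The integrand is strictly convex and superlinear in the velocity, with bounded time derivative. Hence minimizers exist and are Lipschitz \cite{CV}, and they solve Hamilton's equations
\begin{equation}\label{ham}
\dot Y=D_pH(Y,P),\qquad \dot P=-D_xH(Y,P)+\nabla Km_s(Y).
\end{equation}
Let $(Y_s,P_s)(y,p)$ be the solution equal to $(y,p)$ at time $t$. All space derivatives of $Km_s$ are bounded independently of $m$, so the estimates below are uniform over flows.

\begin{Lemma}\label{short}
For every $R>0$ there are $\Lambda,\tau_0,c>0$ such that the following hold when $0<\tau:=t-s\le\tau_0$.
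\begin{enumerate}
\item[(a)] Suppose that $\gamma$ minimizes $\cA^m_{s,t}$ between points at distance at most $R\tau$, or that it minimizes $\phi(\gamma(s))+\cA^m_{s,t}(\gamma)$ for given $\gamma(t)$ and an $R$-Lipschitz $\phi$. Then its speed and momentum are at most $\Lambda$.
\item[(b)] If $|p|\le R$, the curve $Y_\cdot(y,p)$ is the only minimizer between its endpoints, and $c^m_{s,t}$ is smooth near $(Y_s(y,p),y)$. At that point $D_yc^m_{s,t}=p$, and $A^m_s(y,p):=D_y^2c^m_{s,t}$ satisfies
\begin{equation}\label{A}
A^m_s=-(\partial_pY_s)^{-1}\partial_yY_s,\qquad A^m_s\ge\frac c\tau I,\qquad \partial_sA^m_s\ge\frac c{\tau^2}I.
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Comparison with a straight or constant curve gives $\int L\le C\tau+R\int|\dot\gamma|$. By superlinearity $\int|\dot\gamma|\le C\tau$, so the speed is bounded at some time. Along \eqref{ham} we have $\frac d{dr}H(Y,P)=\nabla Km_r\cdot\dot Y$. Thus $H$ is bounded on the whole curve.

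(b) On any fixed ball of momenta, $N:=\partial_pY_s=-\tau(D_p^2H(y,p)+O(\tau))$ and $\partial_yY_s=I+O(\tau)$. So $p\mapsto Y_s(y,p)$ is an embedding of that ball for small $\tau$. Together with (a), this gives uniqueness and smoothness. The first variation gives $D_yc^m_{s,t}=p$, and differentiating $Y_s(y,D_yc^m_{s,t}(x,y))=x$ gives the first two claims in \eqref{A}.

The linearized flow sends $(e,A^m_se)$ to a vector with zero position component. It is symplectic, so this vector is $(0,-N^{-T}e)$. Differentiating $\partial_yY_s+NA^m_s=0$ in $s$ now gives $\partial_sA^m_s=N^{-1}D_p^2H(Y_s,P_s)N^{-T}$.
\end{proof}

We call $\pi$ an \emph{equilibrium} for $(\phi,\rho)$ if $\pi_t=\rho$ and $\pi$-almost every curve minimizes $\phi(\gamma(0))+\cA^m(\gamma)$ for its own endpoint $\gamma(t)$, where $m_s=\pi_s$. An equilibrium is optimal in \eqref{value} for $G(\mu)=\int\phi\,d\mu$. Indeed, for any competitor $\pi'$,
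\[
\cC(\pi')-\cC(\pi)=\int\big[\phi(\gamma(0))+\cA^m(\gamma)\big]d(\pi'-\pi)+\frac12\int_0^t\|\pi'_s-\pi_s\|_K^2\,ds\ge0.
\]
We use the standard fixed point argument, as in \cite{CC}, but let the data depend on the flow.

\begin{Lemma}\label{equil}
Let $R,\Lambda,\tau_0$ be as in Lemma \ref{short} and $t\le\tau_0$. Let $\mathcal Q\subset\cP(X)$ be nonempty, closed and convex. Suppose that an $R$-Lipschitz function $\phi^m\in C(X)$ and a measure $\rho^m\in\mathcal Q$ depend continuously on the $\Lambda$-Lipschitz flow $m$ with $m_t\in\mathcal Q$. Then some such $m$ is the flow of an equilibrium for $(\phi^m,\rho^m)$.
\end{Lemma}
\begin{proof}
The probability measures $\pi$ on $\Lambda$-Lipschitz curves with $\pi_t\in\mathcal Q$ form a compact convex set. To $\pi$, with flow $m$, assign the measures with final marginal $\rho^m$ that are carried by minimizers of $\phi^m(\gamma(0))+\cA^m(\gamma)$. This set is convex. It is nonempty by Lemma \ref{short}(a) and measurable selection. The assignment has closed graph, because the action is lower semicontinuous and the minimal value is continuous in $(m,\gamma(t))$. The Kakutani-Fan-Glicksberg theorem gives a fixed point.
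\end{proof}

\subsection{Classical characteristics}
A \emph{classical characteristic} is a pair $(\br,\Phi)$, with $\br=(\rho_s)$ a flow and $\Phi\in C^1([0,t]\times X)$, that solves \eqref{char}. The continuity equation is understood in distributions. From now on $\UH$ is the supremum, over classical characteristics, of the functional in \eqref{hopf}, namely
\[
J(\br,\Phi)=\int\Phi_t\,d\rho-\frac12\int_0^t\|\rho_s\|_K^2\,ds-G^*(\Phi_0).
\]
By the Fenchel inequality, every curve satisfies
\begin{equation}\label{calib}
\Phi_t(\gamma(t))-\Phi_0(\gamma(0))\le\cA^\br(\gamma),
\end{equation}
with equality if $\dot\gamma=D_pH(\gamma,\nabla\Phi_s(\gamma))$.

\begin{proposition}\label{gap}
For every classical characteristic and every $\pi$ with $\pi_t=\rho$,
\begin{equation}\label{gapid}
\begin{split}
\cC(\pi)-J(\br,\Phi)={}&\int\big[\cA^\br(\gamma)+\Phi_0(\gamma(0))-\Phi_t(\gamma(t))\big]d\pi+\frac12\int_0^t\|\pi_s-\rho_s\|_K^2\,ds\\
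&+\Big[G(\pi_0)+G^*(\Phi_0)-\int\Phi_0\,d\pi_0\Big].
\end{split}
\end{equation}
In particular $\UH\le U$. Moreover, given $(t,\rho)$, there is an $R$-Lipschitz $\phi$ such that $U-\UH$ does not decrease when $G$ is replaced by $\mu\mapsto\int\phi\,d\mu$.
\end{proposition}
\begin{proof}
The identity follows by expanding the square, and its three terms are nonnegative.

Extend $G$ to signed measures of mass one by infimal convolution with $R$ times the Kantorovich-Rubinstein norm. The Hahn-Banach theorem then gives $G(\mu)=\max_\phi\{\int\phi\,d\mu-G^*(\phi)\}$, over the compact convex set of $R$-Lipschitz functions vanishing at $0$. By Sion's minimax theorem \cite{S}, one of them satisfies $U=U^\phi-G^*(\phi)$, where the superscript refers to the linear cost. The conjugate of that cost is $\max(\Phi_0-\phi)$, and $G^*(\Phi_0)\le G^*(\phi)+\max(\Phi_0-\phi)$. Hence $J\ge J^\phi-G^*(\phi)$.
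\end{proof}

The next lemma is the only place where the lower bound uses the full strength of classical solvability. It is a form of the local-to-global property in \cite{Lo}.

\begin{Lemma}\label{peak}
For a classical characteristic and any $x\in X$, the function $\Phi_t-c^\br(x,\cdot)$ has only one local maximum point.
\end{Lemma}
\begin{proof}
Let $y$ be a local maximum point and $\gamma$ a minimizer from $x$ to $y$. By transversality, the final momentum of $\gamma$ is $\nabla\Phi_t(y)$. By Peano's theorem, some integral curve of $D_pH(\cdot,\nabla\Phi_s)$ ends at $y$. It is a minimizer by \eqref{calib}, so it solves \eqref{ham} with momentum $\nabla\Phi_s$. The two curves have the same final data and therefore coincide. Thus $\gamma$ starts from $(x,\nabla\Phi_0(x))$, which determines $y$.
\end{proof}

\begin{remark}
The loss studied below is not a duality gap. For small $t$, take $\phi$ from Proposition \ref{gap} and the flow $m$ of an equilibrium for $(\phi,\rho)$. The Lipschitz function $u_s(y)=\min_x\{\phi(x)+c^m_{0,s}(x,y)\}$ solves the second equation of \eqref{char} almost everywhere, and $J(m,u)=U$. Mollifying $u$ gives smooth subsolutions with nearly the same value.
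\end{remark}

\section{Order of accuracy and the lower bound}
Let $E_R(t)$ be the supremum of $U(t,\rho)-\UH(t,\rho)$ over all $G$ satisfying (A3) and all absolutely continuous $\rho\in\cP(X)$.

\begin{Theorem}\label{main}
Let $d\ge2$, assume (A1) and (A2), and let $n$ be the order of $(H,K)$.
\begin{enumerate}
\item[(i)] If $n<\infty$, there are $R_0,c,t_0>0$ with the following property. For every $t\in(0,t_0]$ there are a smooth $R_0$-Lipschitz function $\phi$ and a smooth positive density $\rho$ such that, for $G(\mu)=\int\phi\,d\mu$,
\[
U(t,\rho)-\UH(t,\rho)\ge c\,t^n.
\]
\item[(ii)] If $n<\infty$, then for every $R$ there are $C,t_0>0$ such that $E_R(t)\le C\,t^n$ for $t\in(0,t_0]$.
\item[(iii)] If $n=\infty$, then $E_R(t)=0$ for all $R$ and all $t>0$.
\end{enumerate}
\end{Theorem}

\begin{remark}
If $E_R(t)=o(t^5)$ for every $R$, even along one sequence $t\to0$, then $n=\infty$. In particular there is no interaction, and the formula is exact at all times.
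\end{remark}

Part (i) rests on three lemmas. The first removes from the short-time cost every term that a change of variables can remove. Such coordinates are standard in the regularity theory of optimal transport \cite{FKM}, and the remaining term is the MTW tensor up to a negative factor. We call $k(a,b)$ \emph{biquadratic} if it is a quadratic form in each of $a$ and $b$.

\begin{Lemma}\label{normal}
Let $n\in\{3,4,5\}$, and use normal coordinates of $g$ centered at $z\in X$. For $a,b$ in a fixed ball and small $t$,
\begin{equation}\label{nf}
t^{-1}c^m(ta,tb)=S(a)+S'(b)-\xi(a)\cdot\eta(b)+t^{n-1}k(a,b)+O(t^n)\quad\text{in }C^2.
\end{equation}
Here $S,S'$ are smooth, $\xi,\eta$ are polynomial maps within $O(t)$ of the identity in $C^2$, $D\eta(0)=I$, and $k$ is biquadratic with bounded coefficients. These objects depend continuously on $m$, and the bounds are uniform in $z$ and $m$. For orthonormal $e_1,e_2$, with $B=d\alpha$,
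\begin{equation}\label{k}
k(e_1,e_2)=\begin{cases}
-\frac16\operatorname{Sec}_z(e_1,e_2),&n=3,\\[2pt]
\frac1{24}\,\partial_{e_1}\partial_{e_2}[B(e_1,e_2)](z),&n=4,\\[2pt]
\frac14\int_0^1\sigma^2(1-\sigma)^2\,\partial_{e_1}^2\partial_{e_2}^2(V+Km_{t\sigma})(z)\,d\sigma,&n=5.
\end{cases}
\end{equation}
\end{Lemma}
\begin{proof}
Write $\gamma(t\sigma)=t\omega(\sigma)$ and $w_\sigma=V+Km_{t\sigma}$. Then $t^{-1}\cA^m(\gamma)=\int_0^1\hat L\,d\sigma$, where
\[
\hat L=\tfrac12g_{t\omega}(\omega',\omega')+\alpha_{t\omega}(\omega')+w_\sigma(t\omega).
\]
By Lemma \ref{short}, only bounded $(\omega,\omega')$ matter. We drop $w_\sigma(0)$ and $\alpha_0(\omega')$, and for $n=5$ all of the closed form $\alpha$. These terms contribute only to $S$ and $S'$.

Put $\beta=t^{\lceil n/2\rceil}$, so that $t^{n-1}\le\beta$ and $\beta^2\le t^n$. In normal coordinates,
$g_x(v,v)=|v|^2-\frac13\operatorname{Rm}(x,v,v,x)+O(|x|^3|v|^2)$, and $g$ is Euclidean if $n\ge4$. Taylor expansion in space gives
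\[
\hat L=\hat L_2+\hat L_3+t^{n-1}\hat L_4+O(t^n),
\]
with all derivatives in $(\omega,\omega')$. Here $\hat L_2=\frac12|\omega'|^2+O(t)$ is a polynomial of degree two, $\hat L_3$ is cubic with coefficients $O(\beta)$, and $\hat L_4$ is
\[
-\tfrac16\operatorname{Rm}(\omega,\omega',\omega',\omega),\qquad \alpha^{(3)}_\omega(\omega'),\qquad \tfrac1{24}D^4w_\sigma(0)[\omega,\omega,\omega,\omega]
\]
for $n=3,4,5$ respectively. The form $\alpha^{(3)}$ is the cubic Taylor term of $\alpha$.

Thus $\hat L=\hat L_2+\beta\tilde L$, with $\tilde L$ and its derivatives bounded. By shooting, as in Lemma \ref{short}, the extremal of $\hat L_2+\beta'\tilde L$ from $a$ to $b$ is smooth in $(a,b,\beta')$ for $0\le\beta'\le\beta$, with uniform bounds. The $\beta'$-derivative of its action is $\int\tilde L$. Taylor's formula in $\beta'$ shows that the minimal action is $\int\hat L(\bar\omega)\,d\sigma+O(\beta^2)$ in $C^2$, where $\bar\omega$ is the extremal of $\hat L_2$. This extremal is affine in $(a,b)$ and equals $(1-\sigma)a+\sigma b+O(t)$.

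Up to $O(t^n)$, the minimal action is therefore a polynomial of degree four. Its monomials involving both $a$ and $b$ can be grouped as
\[
-a\cdot Tb-T_1(a)\cdot b-a\cdot T_2(b)+t^{n-1}k(a,b).
\]
Here $T=I+O(t)$ is a matrix, and $T_1,T_2$ have terms of degrees two and three with coefficients $O(\beta)$. The form $k$ is the biquadratic part of $\int\hat L_4$ along the segment $[a,b]$. Set $\xi(a)=T^Ta+T_1(a)$ and $\eta(b)=b+T^{-1}T_2(b)$. The first three terms equal $-\xi\cdot\eta+O(\beta^2)$, which proves \eqref{nf}. Each step is continuous in $m$.

It remains to compute $k$. For $n=3$, use $\omega\wedge\omega'=a\wedge b$ on the segment. For $n=4$, apply Stokes' theorem to the triangle with vertices $0,a_1e_1,b_2e_2$, over which $x_1x_2$ has integral $a_1^2b_2^2/24$. For $n=5$, use the binomial formula.
\end{proof}

The second lemma shows that the remaining term is positive somewhere whenever $n<\infty$. Let $Q=[-4,4]^d$, with standard basis $e_1,\dots,e_d$.

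\begin{Lemma}\label{sign}
Let $d\ge2$ and $n<\infty$. There are $z,z_1\in X$ and $r_0,M>0$ such that, for every $\ve\in(0,1)$, there are $\lambda,c,C>0$ with the following property. For small $t$ and every flow with $\sup_sW_1(m_s,\delta_{z_1})\le r_0$, there are smooth embeddings $\sx,\sy$ of $Q$ into the ball of radius $Ct$ about $z$ for which
\begin{equation}\label{model}
\begin{gathered}
c^m(\sx(\xi),\sy(\eta))=S_0(\xi)+S_1(\eta)+\lambda t\,\Gamma(\xi,\eta),\\
|\Gamma(\xi,\eta)+\xi\cdot\eta-\delta k(\xi,\eta)|\le\ve\delta.
\end{gathered}
\end{equation}
Here $ct^{n-1}\le\delta\le\ve$, and $k$ is biquadratic with $|k(\xi,\eta)|\le M|\xi|^2|\eta|^2$ and $k(e_1,e_2)=1$. The objects $\sx,\sy,S_0,\delta$ depend continuously on $m$.
\end{Lemma}
\begin{proof}
\emph{The cases $n=3,4,5$.} It suffices to find $z$ and an orthonormal pair for which \eqref{k} is bounded below by a positive constant. We then rotate the coordinates, invert the maps $\xi,\eta$ of Lemma \ref{normal}, take $\lambda=1$ and $\delta=t^{n-1}k(e_1,e_2)$, and normalize $k$.

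We use Bochner's theorem \cite{P}: a closed oriented $d$-manifold with nonnegative Ricci curvature and first Betti number $d$ is isometric to a quotient of $\R^d$ by a lattice. For $n=3$ it yields a negative sectional curvature. For $n=4,5$ it provides global flat coordinates, in which we take Fourier series.

For $n=4$, the exact form $B$ has a nonzero coefficient $\hat B(\zeta)$ with $\zeta\ne0$. Some orthonormal pair has $(\zeta\cdot e_1)(\zeta\cdot e_2)\hat B(\zeta)(e_1,e_2)\ne0$. Then $\partial_{e_1}\partial_{e_2}[B(e_1,e_2)]$ is a nonzero function of mean zero, so it is positive somewhere.

For $n=5$, we claim that $w=V+K(\cdot,z_1)$ is nonconstant for some $z_1$. Otherwise symmetry gives $K(x,y)=C-V(x)-V(y)$. Then $C-2\int V\,d\nu\ge0$ for every signed measure of mass one, so $V$ and $K$ are constant, a contradiction. As before, $\partial_{e_1}^2\partial_{e_2}^2w(z)>0$ for some $z$ and some orthonormal pair. If $r_0$ is small, this persists uniformly with $V+Km_s$ in place of $w$.

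\emph{The case $n=1$.} Choose $z$ such that $\ell=L(z,\cdot)$ is not quadratic, and put $\mathsf A(p)=(D_p^2H(z,p))^{-1}$. We claim that
\begin{equation}\label{liou}
\partial_{e_1}^2[\mathsf Ae_2\cdot e_2](p_0)>0\quad\text{for some $p_0$ and some orthonormal $e_1,e_2$.}
\end{equation}
Otherwise $\mathsf Ae_2\cdot e_2$ is positive and concave on every line orthogonal to $e_2$, hence constant on it. Since $\mathsf A(\nabla\ell(v))=D^2\ell(v)$, this means that
\[
D^3\ell(v)[e,e,e']=0\quad\text{whenever}\quad D^2\ell(v)[e,e']=0.
\]
So $D^3\ell(v)[e,e,e]$ is constant on the ellipsoid $D^2\ell(v)[e,e]=1$, which is connected because $d\ge2$. It is odd in $e$, so it vanishes. Then $\ell$ is quadratic, a contradiction.

Let $\nabla\ell(v)=p_0$. By Lemma \ref{short}(a) and Jensen's inequality,
\[
t^{-1}c^m(z+ta,z+tv+tb)=\ell(v+b-a)+\int_0^1Km_{t\sigma}(z)\,d\sigma+O(t).
\]
Put $\Delta=\ell(v+b-a)-\ell(v-a)-\ell(v+b)+\ell(v)$. Near the origin, use the coordinates $\xi=p_0-\nabla\ell(v-a)$ and $\eta=-D_\xi\Delta|_{\xi=0}$. At $b=0$ we have $D_b\Delta=-\xi$ and $D_b^2\Delta=\mathsf A(p_0-\xi)-\mathsf A(p_0)$. In particular $\eta=b+O(|b|^2)$, and $\Delta+\xi\cdot\eta$ vanishes with its gradient on $\{\xi=0\}$ and on $\{\eta=0\}$. Hence
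\[
\Delta=-\xi\cdot\eta+k(\xi,\eta)+O\big((|\xi|+|\eta|)^5\big),
\]
where $k$ is biquadratic and $4k(e_1,e_2)$ is the number in \eqref{liou}. Rotate, and dilate both variables by a small factor $r$ depending on $\ve$. After normalizing $k$, we get \eqref{model} for small $t$, with $\lambda=r^2$ and $\delta=r^2k(e_1,e_2)$.
\end{proof}

The third lemma builds the data. The individual value function will have a ridge along the $e_2$-axis with a dip in the middle, and the population will sit near both ends. Lemma \ref{peak} prevents a classical solution from being high at both ends.

\begin{Lemma}\label{lower}
Part (i) of Theorem \ref{main} holds.
\end{Lemma}
\begin{proof}
Take $z,z_1,r_0,M$ from Lemma \ref{sign}. Fix $\mu\in(0,1)$ with $9dM\mu^2\le\frac1{10}$, and then $\ve$ small in terms of $d,M,\mu$. All constants below are independent of $t$.

\emph{Step 1: the data.} Let $Z=\{\pm e_1,\dots,\pm e_d\}$, and set
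\[
\psi(\pm e_1)=0,\qquad\psi(\pm e_2)=2,\qquad\psi(\pm e_j)=\mu\quad(j\ge3).
\]
For a flow $m$ as in Lemma \ref{sign}, define
\[
\phi_\xi=\lambda t\,\psi(\xi)-S_0(\xi),\qquad
\phi^m(x)=\min_{\xi\in Z}\big\{\phi_\xi+R_0\operatorname{dist}(x,\sx(\xi))\big\}.
\]
The left side of the first line of \eqref{model} is $O(t)$, so the numbers $\phi_\xi$ differ by $O(t)$. Let $x$ minimize $\phi^m+c^m(\cdot,\sy(\eta))$. Then $c^m(x,\sy(\eta))\le Ct$, so $x$ lies in a ball of radius $C't$ about $z$, with $C'$ independent of $R_0$. We may assume that this ball contains $\sx(Q)$. By Lemma \ref{short}, the Lipschitz constant of $c^m(\cdot,\sy(\eta))$ on it is bounded, and we take $R_0$ larger than the bound. It follows that $x=\sx(\xi)$ and $\phi^m(x)=\phi_\xi$, where $\xi$ minimizes $\psi+\Gamma(\cdot,\eta)$ on $Z$.

For $\sigma,\tau\in\{\pm1\}$, let $D_{\sigma\tau}$ be the ball of radius $\delta/100$ about $\sigma\delta e_1/10+\tau e_2$. On this ball $k(\pm e_1,\eta)=1+O(M\delta)$, so
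\begin{equation}\label{lump}
0.88\,\delta\le\Gamma(\sigma e_1,\eta)\le0.92\,\delta,\qquad
\psi(\xi)+\Gamma(\xi,\eta)\ge\delta\quad\text{for }\xi\in Z\setminus\{\sigma e_1\}.
\end{equation}
Thus every optimal curve ending in $\sy(D_{\sigma\tau})$ starts at $\sx(\sigma e_1)$.

Rescale a fixed smooth probability bump to $D_{\sigma\tau}$, and let $\rho_{\sigma\tau}$ be its image under $\sy$. Fix a smooth positive density $\bar\rho$ with $W_1(\bar\rho,\delta_{z_1})\le r_0/4$, and put
\[
\rho^m=(1-4\kappa_0)\bar\rho+\kappa_0\sum_{\sigma,\tau}\rho_{\sigma\tau}.
\]
For a small fixed $\kappa_0>0$, this lies in $\mathcal Q=\{W_1(\cdot,\delta_{z_1})\le r_0/2\}$. For small $t$, every $\Lambda$-Lipschitz flow ending in $\mathcal Q$ satisfies the condition of Lemma \ref{sign}. Lemma \ref{equil} gives an equilibrium $\pi$, with flow $m$, for its own data $(\phi,\rho)=(\phi^m,\rho^m)$. We fix these, so that $U(t,\rho)=\cC(\pi)$.

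\emph{Step 2: the cost seen by a competitor.} Suppose that a classical characteristic has $U-J\le\kappa\lambda t\delta$, where $\kappa>0$ is a small constant. Adding a constant to $\Phi$, we may assume $\max(\Phi_0-\phi)=0$. Then \eqref{gapid} gives
\begin{equation}\label{small}
\int\big[\phi(\gamma(0))+c^\br(\gamma(0),\gamma(t))-\Phi_t(\gamma(t))\big]d\pi+\frac12\int_0^t\|\rho_s-m_s\|_K^2\,ds\le\kappa\lambda t\delta,
\end{equation}
and the first integrand is nonnegative. Let $f_s=K(\rho_s-m_s)$. By \eqref{CS} and \eqref{small},
\[
\int_0^t\|f_s\|_{C^2}\,ds\le Ct\sqrt{\kappa\delta}.
\]
Let $x\in\sx(Q)$ and $y\in\sy(Q)$. The difference $c^\br(x,y)-c^m(x,y)$ lies between the integrals of $f_s$ along the two corresponding minimizers. Both have bounded acceleration, so both equal $x+\frac st(y-x)+O(t^2)$. Along either one,
\[
f_s(\gamma(s))=f_s(z)+\nabla f_s(z)\cdot\Big[\big(1-\tfrac st\big)(x-z)+\tfrac st(y-z)\Big]+O\big(t^2\|f_s\|_{C^2}\big).
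\]
The main part is a function of $x$ plus a function of $y$. Therefore
\begin{equation}\label{pert}
(c^\br-c^m)(\sx(\xi),\sy(\eta))=\lambda t\,[h_0(\xi)+h_1(\eta)+h_2(\xi,\eta)],
\end{equation}
with $|h_0|\le Ct\sqrt{\kappa\delta}$ and $|h_2|\le Ct^2\sqrt{\kappa\delta}$. Since $n\le5$, we have $t^2\le C\sqrt\delta$. So we can fix $\kappa\le\kappa_0/100$ such that $|h_0|\le\ve$ and $|h_2|\le\ve\delta$.

\emph{Step 3: two local maxima.} Define
\[
\Psi(\eta)=\frac{\Phi_t(\sy(\eta))-S_1(\eta)}{\lambda t}-h_1(\eta),\qquad \bar h=\frac{h_0(e_1)+h_0(-e_1)}2.
\]
For $\xi\in Z$ we have $\Phi_0(\sx(\xi))\le\phi_\xi$. Hence \eqref{calib}, \eqref{model} and \eqref{pert} give
\begin{equation}\label{above}
\Psi(\eta)\le\psi(\xi)+h_0(\xi)-\xi\cdot\eta+\delta k(\xi,\eta)+2\ve\delta\qquad(\xi\in Z,\ \eta\in Q).
\end{equation}
We claim that $\Psi\le\bar h+0.2\,\delta$ on the boundaries of the half cubes $Q^\pm=\{\eta\in Q:\pm\eta_2\ge0\}$. Suppose first that $j=2$ and $|\eta_j|=4$, or that $j\ne2$ and $|\eta_j|\ge3\mu$. Then \eqref{above} with $\xi=\operatorname{sign}(\eta_j)e_j$ gives $\Psi\le-\mu\le\bar h$. At all other boundary points, $\eta_2=0$ and $|\eta|^2\le9d\mu^2$. There $k(\pm e_1,\eta)\le\frac1{10}$, and the claim follows by averaging \eqref{above} over $\xi=\pm e_1$.

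Choose $\sigma$ with $h_0(\sigma e_1)\ge\bar h$. Each set $\sy(D_{\sigma\tau})$ has $\rho$-mass at least $\kappa_0$. So the first integrand in \eqref{small} is at most $\lambda t\delta/100$ for some optimal curve ending in it. By \eqref{lump} and \eqref{pert}, its endpoint satisfies $\Psi\ge\bar h+0.8\,\delta$. Taking $\tau=\pm1$, we get one such point in each half cube.

Finally, $(\lambda t)^{-1}[\Phi_t(\sy(\eta))-c^\br(\sx(0),\sy(\eta))]$ differs from $\Psi(\eta)$ by a constant, up to an error $2\ve\delta$. It therefore has an interior maximum point in each of $Q^+$ and $Q^-$. This contradicts Lemma \ref{peak}.

We conclude that $U-\UH\ge\kappa\lambda t\delta\ge ct^n$. Both $U$ and $J$ are $1$-Lipschitz in $\phi$ for the uniform norm, so we may mollify $\phi$ and keep half of this gap.
\end{proof}

\begin{remark}
If $K=0$, the function $\phi$ does not depend on the flow. The same proof then gives a positive gap at \emph{every} positive density, including the uniform one. One takes for $\kappa_0$ the least mass of the four sets $\sy(D_{\sigma\tau})$.
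\end{remark}

\section{Construction of the terminal adjoint state}
We now prove parts (ii) and (iii) of Theorem \ref{main}. By Proposition \ref{gap}, we may assume that $G(\mu)=\int\phi\,d\mu$ with $\phi$ an $R$-Lipschitz function. Let $\chi_r$ be a mollifier of width $r$.

Given a smooth candidate $\Phi_t$, we solve the particle system
\begin{equation}\label{vlasov}
\begin{gathered}
\dot Y=D_pH(Y,P),\qquad\dot P=-D_xH(Y,P)+\nabla K\rho_s(Y),\qquad\rho_s=(Y_s)_\#\rho,\\
(Y_t,P_t)=(y,\nabla\Phi_t(y)).
\end{gathered}
\end{equation}
This is a locally Lipschitz differential equation for bounded functions of $y$. It has a unique solution on $[0,t]$, with bounded momenta, when $t$ is small in terms of $\|\nabla\Phi_t\|_\infty$.

\begin{Lemma}\label{adm}
Let $t$ be small in terms of $\|\nabla\Phi_t\|_\infty$. If $D^2\Phi_t(y)<A^\br_0(y,\nabla\Phi_t(y))$ for all $y$, then $\Phi_t$ is the terminal state of a classical characteristic with flow $\br$.
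\end{Lemma}
\begin{proof}
For $s<t$, the Jacobian matrix of $y\mapsto Y_s(y,\nabla\Phi_t(y))$ is $-\partial_pY_s\,(A^\br_s-D^2\Phi_t)$, by \eqref{A}. It is invertible since $A^\br_s\ge A^\br_0$. A local diffeomorphism of $X$ homotopic to the identity is a diffeomorphism. The method of characteristics now gives $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\Theta$ denote a large constant independent of $t$, $\phi$ and $\rho$.

If $n=1$, take $\Phi_t=\phi*\chi_{\Theta t}$. Then $|\nabla\Phi_t|\le R$ and $|D^2\Phi_t|\le CR/(\Theta t)$, so Lemma \ref{adm} applies by \eqref{A}. Since $\partial_s\Phi$ is bounded, $J\ge\int\phi\,d\rho-Ct$. Constant curves give $U\le\int\phi\,d\rho+Ct$.

Let $n\in\{3,4,5\}$. We solve the game on a slightly longer interval, which leaves room to smooth its value function.

\emph{Step 1: $A^m_0$ is almost affine in $p$.} Apply \eqref{nf} with $z=y$, and differentiate at $b=0$. Up to terms independent of $a$,
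\[
D_yc^m=-\xi(a)+O(t^{n-1}),\qquad tD_y^2c^m=-\xi(a)\cdot D^2\eta(0)+O(t^{n-1}).
\]
Hence, on any fixed ball of momenta, $A^m_0(y,\cdot)$ is within $C_1t^{n-2}$ of an affine function, uniformly in $y$ and $m$. This property survives the return to the standard coordinates of $X$, since Hessians transform linearly up to a term linear in the gradient.

\emph{Step 2: a longer horizon.} Put $\theta=\Theta t^n$, which is at most $t$ for small $t$. By Lemma \ref{equil}, there is an equilibrium $\pi$ on $[-\theta,t]$, with cost $\phi$ at time $-\theta$ and $\pi_t=\rho$. Let $m$ be its flow and
\[
u(y)=\min_x\{\phi(x)+c^m_{-\theta,t}(x,y)\}.
\]
By Lemma \ref{short}, $u$ is semiconcave and $|\nabla u|\le\Lambda$. At each point it is touched from above by one of the smooth functions $\phi(x)+c^m_{-\theta,t}(x,\cdot)$. Where $u$ is differentiable, the optimal curve has final momentum $\nabla u$. By \eqref{A},
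\begin{equation}\label{room}
D^2u\le A^m_{-\theta}(\cdot,\nabla u)\le A^m_0(\cdot,\nabla u)-c\,\theta t^{-2}I
\end{equation}
almost everywhere. This also holds in distributions, because the singular part of $D^2u$ is nonpositive.

\emph{Step 3: smoothing.} Let $u_r=u*\chi_r$. By \eqref{room} and Step 1, as $r\to0$,
\[
D^2u_r\le A^m_0(\cdot,\nabla u_r)+\big[(2C_1-c\Theta)t^{n-2}+o(1)\big]I
\]
uniformly on $X$. Fix $\Theta>2C_1/c$.

Let $\br^r$ be the flow given by \eqref{vlasov} with $\Phi_t=u_r$. Since $\rho$ is absolutely continuous, the equilibrium solves the same system with final momentum $\nabla u$, and $\nabla u_r\to\nabla u$ in $L^1(\rho)$. Gronwall's inequality in $L^1(\rho)$, as in \cite{D}, gives $\br^r\to m$ on $[0,t]$. Hence $c^{\br^r}\to c^m$ uniformly, and $A_0^{\br^r}\to A_0^m$ uniformly for bounded momenta. For small $r$, Lemma \ref{adm} yields a classical characteristic $(\br^r,\Phi^r)$ with $\Phi^r_t=u_r$.

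\emph{Step 4: its value.} If the trajectory starting at $x$ ends at $y$, then $\Phi^r_0(x)=u_r(y)-c^{\br^r}(x,y)$. Resting at $x$ during $[-\theta,0]$ shows that $u(y)\le\phi(x)+c^m(x,y)+C\theta$. Thus $\Phi^r_0\le\phi+C\theta+o(1)$, and
\[
\UH(t,\rho)\ge\int u\,d\rho-\frac12\int_0^t\|m_s\|_K^2\,ds-C\theta.
\]
The curves of $\pi$ have bounded speed and $\phi$ is Lipschitz. Restricting $\pi$ to $[0,t]$ therefore gives
\[
U(t,\rho)\le\int\big[\phi(\gamma(0))+\cA^m(\gamma)\big]d\pi-\frac12\int_0^t\|m_s\|_K^2\,ds
\le\int u\,d\rho-\frac12\int_0^t\|m_s\|_K^2\,ds+C\theta.
\]
So $U-\UH\le2C\Theta t^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
In global flat coordinates, $\alpha=\alpha_0+d\zeta$ with $\alpha_0$ constant and $\zeta\in C^\infty(X)$. Subtracting $\zeta$ from $\Phi$ and $\phi$, we may assume $\alpha=\alpha_0$. The constants $V$ and $K$ shift $U$ and $J$ equally, so we take them to be zero.

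Then $U=\int u\,d\rho$, where $u(y)=\min_x\{\phi(x)+c(x,y)\}$ satisfies $D^2u\le I/t$. Take $\Phi_t=(1-r)\,u*\chi_r$, so that $D^2\Phi_t<I/t$. The maps $y\mapsto y-(t-s)(\nabla\Phi_t(y)-\alpha_0)$ are diffeomorphisms for $0\le s\le t$, and they define a classical characteristic. As in Step 4, $\Phi_0\le\phi+o(1)$. Letting $r\to0$ gives $\UH\ge U$.
\end{proof}

\begin{remark}
The hypothesis $d\ge2$ is needed. If $d=1$, then $E_R(t)=0$ for every $H$ and $K$ satisfying (A1) and (A2), once $t$ is small in terms of $R$. To see this, take any $\theta\in(0,t]$ in Step 2, and let $\chi_r$ be Gaussian. By the Gaussian $L^1$ Poincar\'e inequality, the $\chi_r$-mean deviation of $u'$ from $u_r'$ is at most $Cr\,|u''|*\chi_r\le Cr(C-u_r'')$. Here constants may depend on $t$. So \eqref{room} gives $(1+Cr)u_r''\le A^m_{-\theta}(\cdot,u_r')+o(1)$. The rest of Steps 3 and 4 gives $U-\UH\le C\theta$, and $\theta$ is arbitrary.
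\end{remark}

\section{Examples}
We take $X=\mathbb T^2$, as in the experiments of \cite{CLOY}, and $R$ large. Each order occurs in a simple model.

\begin{example}
For $H=\frac12|p|^2$ and $F=0$ we have $n=\infty$. The classical formula is exact at all times, although the supremum need not be attained.
\end{example}

\begin{example}
For a separable Hamiltonian $H=h(p_1)+h(p_2)$ satisfying (A1), we have $n=1$ unless $h$ is quadratic. This covers every Tonelli Hamiltonian that agrees near $p=0$ with the smoothed $\ell^1$ Hamiltonian of \cite{CLOY}. Since $|U(t,\rho)-G(\rho)|\le Ct$, the worst-case error has the same order as that of returning the initial cost unchanged.
\end{example}

\begin{example}
For $H=\frac12a(x)|p|^2$ with $a>0$ smooth, the metric is flat exactly when $\log a$ is harmonic, hence constant. Every nonconstant $a$ gives an error of order $t^3$.
\end{example}

\begin{example}
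For agents in a shear flow, $H=\frac12|p|^2+p_1\sin2\pi x_2$, we have $\alpha=-\sin(2\pi x_2)\,dx_1$. This form is not closed, so the error has order $t^4$.
\end{example}

\begin{example}
For $H=\frac12|p|^2$ and $K(x,y)=\epsilon\cos2\pi(x_1-y_1)$ with $\epsilon>0$, the error has order $t^5$. An arbitrarily weak monotone interaction thus destroys the exactness in the first example.
\end{example}

\section{Discussions}
For smooth Tonelli Hamiltonians and monotone pair interactions on a torus of dimension at least two, the classical Hopf formula has only five possible behaviors at short times. Its worst-case error has order $t$, $t^3$, $t^4$ or $t^5$, or it vanishes. The lower bounds concern the supremum itself, so no choice of optimization method can remove them.

Three questions remain outside our results. We have not determined the error at a given large time when $n<\infty$. We have not treated local couplings, for which \eqref{CS} fails. Finally, we do not know whether the time-reversible discretization of \cite{CLOY} with $F=0$ inherits the gap as the mesh is refined, since grid-scale oscillations might take the place of shocks.

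\end{document}
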